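# A short proof of an exponential bound for kernel regression with bounded NMAR responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mojirsheibani and Khudaverdyan (2024) gave an exponential bound for the $L_2$ error of a kernel regression estimator when a bounded response is not missing at random (NMAR) and a subsample of non-respondents is followed up. We give a short, self-contained proof of their bound, which holds for each fixed error level and all large samples. Besides their logistic-type selection model, indexed by a totally bounded class, we assume only a regular kernel and a bandwidth tending to zero. The proof examines a single candidate estimator and controls its error through an exact linear identity.

*MSC:* primary 62G05; secondary 62G08.

*Keywords:* Kernel regression; Nonignorable nonresponse; Data splitting; Exponential inequality.

## 1. Introduction

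Nonresponse that depends on the unobserved value can bias a regression estimator however large the sample is. Let $(\mathbf X,Y)\in\mathbb R^d\times[-L,L]$, let $\mu$ be the law of $\mathbf X$, and suppose that $m(\mathbf x)=E[Y\mid \mathbf X=\mathbf x]$ is to be estimated. Put $\Delta=1$ if $Y$ is observed and $\Delta=0$ if not. We work with the selection model

$$
P\{\Delta=1\mid \mathbf X=\mathbf x,Y=y\}=\frac1{1+e^{g(\mathbf x)}\varphi^*(y)},\tag{1}
$$

where the real-valued function $g$ and the positive function $\varphi^*$ are unknown. Kim and Yu (2011) studied the case $\varphi^*(y)=e^{\gamma y}$.

For fully observed data, Devroye and Krzyżak (1989) proved a distribution-free exponential bound for the $L_1$ error of the Nadaraya–Watson estimator. Mojirsheibani, Pouliot and Shakhbandaryan (2022) obtained exponential bounds under (1) by building one kernel estimator for each member of a finite cover and selecting among them on a validation sample. Their selection rule uses an instrument, and their analysis assumes smoothness, a density bounded away from zero, and a lower bound on a denominator of every candidate. Mojirsheibani and Khudaverdyan (2024), hereafter MK, replaced the instrument by a follow-up subsample. Their Theorem 1 is the result proved here.

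Two observations make the proof short. First, the selected candidate is nearly as good as any fixed competitor. It therefore suffices to analyze one member of the cover that is close to $\varphi^*$, and the limits of the other candidates never enter. Second, although this competitor is a nested ratio, its error is exactly a linear combination of the errors of five kernel averages. No random denominator has to be kept away from zero.

The ingredients have known sources. The first observation is the classical hold-out argument (Györfi et al., 2002, Ch. 7), which Mojirsheibani (2025, Theorem 2) uses with follow-up weights for classification. The linear combination is the augmented inverse-weighting expression of Robins, Rotnitzky and Zhao (1994), evaluated with the tilting relation of Kim and Yu (2011). Our lemma on kernel averages, proved in full below, condenses the argument of Devroye and Krzyżak (1989). Its use with bounded differences follows Devroye, Györfi and Lugosi (1996, Ch. 10). Our contribution is to reduce the theorem to these few steps.

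Section 2 defines the estimator and states the bound, Section 3 draws a consequence for classification, and Section 4 is a brief discussion. The proofs are in the Appendix.

## 2. Main results

### 2.1. The estimator

Split $n$ iid copies $(\mathbf X_i,Y_i,\Delta_i)$ of $(\mathbf X,Y,\Delta)$, independently of their values, into a training sample $\mathbb D_m$ and a validation sample. Their index sets $\mathcal I_m$ and $\mathcal I_\ell$ have sizes $m\to\infty$ and $\ell=n-m\to\infty$. As in MK, $m$ without an argument is the training size.

Given a kernel $\mathcal K\ge0$ and a bandwidth $h=h_n>0$, write $\mathcal K_i(\mathbf x)=\mathcal K((\mathbf x-\mathbf X_i)/h)$. For a positive function $\varphi$, and with $0/0=0$, define

$$
\widehat a(\mathbf x;\varphi)=\frac{\sum_{i\in\mathcal I_m}\mathcal K_i(\mathbf x)\,\Delta_i\varphi(Y_i)Y_i}{\sum_{i\in\mathcal I_m}\mathcal K_i(\mathbf x)\,\Delta_i\varphi(Y_i)},\tag{2}
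$$

$$
\widehat m_m(\mathbf x;\varphi)=\frac{\sum_{i\in\mathcal I_m}\mathcal K_i(\mathbf x)\,\big[\Delta_iY_i+(1-\Delta_i)\,\widehat a(\mathbf x;\varphi)\big]}{\sum_{i\in\mathcal I_m}\mathcal K_i(\mathbf x)}.\tag{3}
$$

This is equation (10) of MK written over a common denominator; in their notation, $\widehat a=\widehat\psi_{m,1}/\widehat\psi_{m,2}$. Both (2) and (3) are weighted averages or zero, so both lie in $[-L,L]$.

Let $\delta_i$, $i\in\mathcal I_\ell$, be iid Bernoulli variables with mean $p_n\in(0,1]$, independent of the data. A missing $Y_i$ in the validation sample is recovered when $\delta_i=1$. Put

$$
\widehat L(\varphi)=\frac1\ell\sum_{i\in\mathcal I_\ell}W_i\,\big|\widehat m_m(\mathbf X_i;\varphi)-Y_i\big|^2,\qquad W_i=\Delta_i+\frac{(1-\Delta_i)\delta_i}{p_n}.\tag{4}
$$

Let $\mathcal F$ be a class of measurable functions $[-L,L]\to(0,B]$ that is totally bounded in the supremum norm. Let $\mathcal F_{\varepsilon_n}\subset\mathcal F$ be a finite nonrandom $\varepsilon_n$-cover, so that each member of $\mathcal F$ is within $\varepsilon_n$ of a member of $\mathcal F_{\varepsilon_n}$. With ties broken in a fixed order, the estimator of MK is

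$$
\widehat m(\mathbf x;\widehat\varphi_n)=\widehat m_m(\mathbf x;\widehat\varphi_n),\qquad \widehat\varphi_n=\operatorname*{argmin}_{\varphi\in\mathcal F_{\varepsilon_n}}\widehat L(\varphi).\tag{5}
$$

### 2.2. How large can the error of (5) be?

We measure the error by

$$
R(\varphi)=\int\big|\widehat m_m(\mathbf x;\varphi)-m(\mathbf x)\big|^2\mu(d\mathbf x).
$$

**Definition** (Devroye and Krzyżak, 1989). A kernel $\mathcal K\geq 0$ is *regular* if, for some $b,r>0$, we have $\mathcal K\ge b$ on the ball $S_{0,r}$ with center $0$ and radius $r$, and $\int\sup_{\mathbf y\in\mathbf u+S_{0,r}}\mathcal K(\mathbf y)\,d\mathbf u<\infty$.

**Assumption (A).** Model (1) holds with $\varphi^*\in\mathcal F$, and $\varepsilon_n\downarrow0$.

**Assumption (B).** The kernel is regular, and $h\to0$.

**Theorem 1.** *Suppose that* (A) *and* (B) *hold. Fix $t>0$ and any distribution of $(\mathbf X,Y)$ on $\mathbb R^d\times[-L,L]$.*

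(i) *For all $n$ large enough,*

$$
P\{R(\widehat\varphi_n)>t\}\le c_1|\mathcal F_{\varepsilon_n}|\Big(e^{-c_2\ell p_n^2t^2}+\ell\,e^{-c_3mh^dp_n^2t^2}\Big),\tag{6}
$$

*where $c_1=1$, $c_2=1/(128L^4)$ and $c_3=1/L^4$.*

(ii) *Suppose also that $mh^d\to\infty$, and choose $M\ge1$ with $\mu\{Be^g>M\}\le t/(16L^2)$. Then, for all $n$ large enough,*

$$
P\{R(\widehat\varphi_n)>t\}\le|\mathcal F_{\varepsilon_n}|\exp\Big(-\frac{\ell p_n^2t^2}{2^7L^4}\Big)+\exp\Big(-\frac{mt^2}{2^{13}\rho^2M^2L^4}\Big),\tag{7}
$$

*where $\rho<\infty$ depends only on the kernel.*

Part (i) is the conclusion of Theorem 1 of MK, with explicit constants. Part (ii) is the sharper bound that the proof produces.

**Remark 1** (Assumptions). MK list their regularity conditions in a supplement that was not available to us. We have therefore used only conditions from their main text, together with $h\to0$, which a kernel estimator needs in general to be consistent. Any further conditions in the supplement are unnecessary for (6).

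A suitable $M$ always exists because $g$ is finite. Suppose that $E[\Delta\varphi^*(Y)\mid\mathbf X]\ge\varrho_0>0$, as in Assumption (D) of Mojirsheibani et al. (2022). Then (12) below gives $e^g\le1/\varrho_0$ almost everywhere, and $M=1\vee(B/\varrho_0)$ serves for every $t$.

**Remark 2** (Order of the quantifiers). As in the statement of MK, $t$ is fixed before $n$ is taken large. This order cannot be reversed. Take $X$ uniform on $[0,1]$, $Y=X$, $g=0$, $\mathcal F=\{1\}$, $\mathcal K=\frac12I_{[-1,1]}$, $m=\lceil n/2\rceil$ and $h=p_n=1/\log n$. For $0\le x\le h/4$, the estimator averages the observed training responses in $[0,x+h]$, so its mean is $(1-o(1))(x+h)/2$, uniformly in $x$. Its bias there is eventually at least $h/4$, whence $E R(\widehat\varphi_n)\ge h^3/64$. But (6) at $t=n^{-1/4}$, with any fixed positive constants, would give $ER(\widehat\varphi_n)=O(n^{-1/4})$, a contradiction. Thus (6) cannot be integrated over all $t$ at a fixed $n$, and we make no claim about the rates of convergence stated in MK.

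**Corollary 1.** *Suppose that* (A) *and* (B) *hold and that*

$$
mh^d\to\infty,\qquad \frac{\log n}{m}\to0,\qquad\frac{\log(n\vee|\mathcal F_{\varepsilon_n}|)}{\ell p_n^2}\to0.\tag{8}
$$

*Then $\int|\widehat m(\mathbf x;\widehat\varphi_n)-m(\mathbf x)|^q\mu(d\mathbf x)\to0$ almost surely for every $q\in[1,\infty)$.*

Since $h\to0$, condition (18) of MK implies (8).

## 3. An application to classification

Let $Y\in\{0,1\}$. The Bayes rule is $C_B(\mathbf x)=I\{m(\mathbf x)>1/2\}$, and the plug-in rule is $C_n(\mathbf x)=I\{\widehat m(\mathbf x;\widehat\varphi_n)>1/2\}$. The next result recovers Theorem 3(i) of MK.

**Corollary 2.** *Under the conditions of Corollary 1, the misclassification probability of $C_n$, given the data and the follow-up indicators, converges almost surely to $P\{C_B(\mathbf X)\ne Y\}$.*

## 4. Discussion

The proof below uses no covariate density, no smoothness, and no lower bound on the selection probability or on the denominators in (2) and (3). Its only union bound is over the cover, on the validation sample. This is why the second term of (7) lacks the factor $\ell\,|\mathcal F_{\varepsilon_n}|$ found in (6). The argument relies on the weights $W_i$ having conditional mean one, so it does not cover the selection rule with estimated weights in Mojirsheibani et al. (2022).

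## Appendix. Proofs

Apart from the density of compactly supported continuous functions in $L_1(\mu)$, the only result we quote is the inequality of McDiarmid (1989). If $F$ is a function of $N$ independent variables, and changing any one of them changes $F$ by at most $\gamma$, then

$$
P\{F-EF\ge s\}\le\exp\{-2s^2/(N\gamma^2)\},\qquad s>0.\tag{9}
$$

Define

$$
D(\mathbf x)=E\,\mathcal K\big((\mathbf x-\mathbf X)/h\big),\qquad k(\mathbf x,\mathbf z)=\mathcal K\big((\mathbf x-\mathbf z)/h\big)\big/D(\mathbf x),
$$

so that $E\,k(\mathbf x,\mathbf X)=1$ whenever $D(\mathbf x)>0$.

**Lemma 1.** *If $\mathcal K$ is regular, then $D>0$ $\mu$-almost everywhere, and the following hold.*

(a) *$\int k(\mathbf x,\mathbf z)\mu(d\mathbf x)\le\rho$ for all $\mathbf z$ and $h$, where $\rho<\infty$ depends only on $\mathcal K$.*

(b) *Let $(\mathbf X_i,U_i)$, $i\le m$, be iid copies of $(\mathbf X,U)$, where $|U|\le1$. Put $u(\mathbf x)=E[U\mid\mathbf X=\mathbf x]$ and $T(\mathbf x)=m^{-1}\sum_ik(\mathbf x,\mathbf X_i)U_i$. If $h\to0$ and $mh^d\to\infty$, then $E\int|T-u|\,d\mu\to0$.*

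**Proof.** Partition $\mathbb R^d$ into a grid of half-open cubes $Q_j$ of diameter $r$, and put $\kappa_j=\sup_{Q_j}\mathcal K$. For $\mathbf u\in Q_j$ we have $\kappa_j\le\sup_{\mathbf u+S_{0,r}}\mathcal K$. Integrating over $\mathbf u$ shows that $\rho:=b^{-1}\sum_j\kappa_j$ is finite.

On any cube $C=\mathbf z+hQ_j$ we have $D\ge b\,\mu(C)$. Hence $D>0$ almost everywhere, and

$$
\int_{\mathbf z+hQ_j}\frac{d\mu}{D}\le\frac1b,\qquad\int_{\mathbf z+hQ_j}k(\mathbf x,\mathbf z)\,\mu(d\mathbf x)\le\frac{\kappa_j}b.\tag{10}
$$

Summing the second inequality over $j$ proves (a).

For (b), since $\mathcal K\le b\rho$, we have $\operatorname{Var}T(\mathbf x)\le Ek^2(\mathbf x,\mathbf X)/m\le b\rho/(mD(\mathbf x))$. A fixed ball $S$ meets $O(h^{-d})$ of the cubes $hQ_j$. The first inequality in (10), Cauchy–Schwarz, and the bound $E|T(\mathbf x)|\le1$ therefore give

$$
E\int|T-ET|\,d\mu\le O\big((mh^d)^{-1/2}\big)+2\mu(S^c).
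$$

As $S$ is arbitrary, the left side tends to zero.

The bias $\int|ET-u|\,d\mu$ is at most

$$
A(u):=\iint k(\mathbf x,\mathbf z)\,|u(\mathbf z)-u(\mathbf x)|\,\mu(d\mathbf x)\mu(d\mathbf z).
$$

By (a) and $Ek(\mathbf x,\mathbf X)=1$, we have $A(u)\le A(f)+(\rho+1)\int|u-f|\,d\mu$. So it suffices to show that $A(f)\to0$ for continuous $f$ with compact support. For such $f$, (10) gives

$$
A(f)\le\frac1b\sum_j\kappa_j\sup_{\mathbf z\in\mathbb R^d,\ \mathbf y\in Q_j}|f(\mathbf z+h\mathbf y)-f(\mathbf z)|.
$$

This tends to zero by uniform continuity and dominated convergence. ∎

**Proof of Theorem 1.** We prove (ii) first. Divide $Y$ by $L$, divide each $\varphi$ by $B$, and replace $e^g$ by $Be^g$ and $t$ by $t/L^2$. This reduces the problem to $L=B=1$. Fix a nonrandom $\varphi_n\in\mathcal F_{\varepsilon_n}$ with $\|\varphi_n-\varphi^*\|_\infty\le\varepsilon_n$.

*Step 1: reduction to $\varphi_n$.* Condition on $\mathbb D_m$. Each $W_i$ lies in $[0,1/p_n]$ and has mean one given $(\mathbf X_i,Y_i,\Delta_i)$. Also, $E|f(\mathbf X)-Y|^2=\int|f-m|^2d\mu+E|m(\mathbf X)-Y|^2$ for bounded $f$. Thus $\widehat L(\varphi_n)-\widehat L(\varphi)$ is an average of $\ell$ iid variables in $[-4/p_n,4/p_n]$ with mean $R(\varphi_n)-R(\varphi)$.

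If $R(\varphi_n)\le t/2$ and $R(\varphi)>t$, this mean is below $-t/2$, whereas $\varphi$ can be selected only if the average is nonnegative. Apply (9) with $\gamma=8/(\ell p_n)$ and $s=t/2$, sum over such $\varphi$, and average over $\mathbb D_m$ to get

$$
P\{R(\widehat\varphi_n)>t\}\le|\mathcal F_{\varepsilon_n}|\,e^{-\ell p_n^2t^2/128}+P\{R(\varphi_n)>t/2\}.\tag{11}
$$

*Step 2: a linear identity.* Let

$$
V(\varphi)=\big(1,\ \Delta Y,\ 1-\Delta,\ \Delta\varphi(Y)Y,\ \Delta\varphi(Y)\big),
$$

let $V_i(\varphi)$ be its value at the $i$th observation, and put

$$
T(\mathbf x)=\frac1m\sum_{i\in\mathcal I_m}k(\mathbf x,\mathbf X_i)V_i(\varphi_n),\qquad v(\mathbf x)=E[V(\varphi^*)\mid\mathbf X=\mathbf x].
$$

Model (1) says that $E[1-\Delta\mid\mathbf X,Y]=e^{g(\mathbf X)}E[\Delta\varphi^*(Y)\mid\mathbf X,Y]$. Consequently, for $\mu$-almost every $\mathbf x$, the coordinates of $v$ satisfy

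$$
e^{g(\mathbf x)}v_5(\mathbf x)=v_3(\mathbf x),\qquad e^{g(\mathbf x)}v_4(\mathbf x)=m(\mathbf x)-v_2(\mathbf x).\tag{12}
$$

Fix such an $\mathbf x$ with $D(\mathbf x)>0$. Write $a=\widehat a(\mathbf x;\varphi_n)$, $c=\widehat m_m(\mathbf x;\varphi_n)$ and $\theta=(-c,\,1,\,a,\,e^{g(\mathbf x)},\,-ae^{g(\mathbf x)})$. Then

$$
\theta\cdot V_i(\varphi_n)=\big[\Delta_iY_i+(1-\Delta_i)a-c\big]+e^{g(\mathbf x)}\big[\Delta_i\varphi_n(Y_i)(Y_i-a)\big].
$$

By (3) and (2), each bracket has kernel-weighted sum zero, even when a denominator vanishes. Hence $\theta\cdot T(\mathbf x)=0$. On the other hand, (12) gives $\theta\cdot v(\mathbf x)=m(\mathbf x)-c$. Subtracting,

$$
\widehat m_m(\mathbf x;\varphi_n)-m(\mathbf x)=\theta\cdot\big(T(\mathbf x)-v(\mathbf x)\big).\tag{13}
$$

The left side is at most $2$ in absolute value. Where $e^{g(\mathbf x)}\le M$, every coordinate of $\theta$ is at most $M$ in absolute value. Writing $|\cdot|_1$ for the sum of absolute coordinates, we obtain

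$$
R(\varphi_n)\le4\mu\{e^g>M\}+2MJ\le\frac t4+2MJ,\qquad J:=\int|T-v|_1\,d\mu.\tag{14}
$$

*Step 3: concentration of $J$.* Replacing $\varphi_n$ by $\varphi^*$ in $T$ changes $EJ$ by at most $2\varepsilon_n$, because $Ek(\mathbf x,\mathbf X)=1$. Lemma 1(b), applied to the five coordinates of $V(\varphi^*)$, then shows that $EJ\to0$. In particular, $EJ\le t/(16M)$ for large $n$.

Since $|V_i(\varphi_n)|_1\le4$, Lemma 1(a) shows that changing one training observation changes $J$ by at most $8\rho/m$. By (14) and (9), for large $n$,

$$
P\{R(\varphi_n)>t/2\}\le P\Big\{J-EJ>\frac t{16M}\Big\}\le\exp\Big(-\frac{mt^2}{2^{13}\rho^2M^2}\Big).
$$

Together with (11), this proves (ii).

For (i), the right side of (6) is at least one unless $c_3mh^dt^2>\log\ell$. If infinitely many $n$ satisfy this inequality, then $mh^d\to\infty$ along them, and (ii) applies to that subsequence. Since $h\to0$, eventually $h^dp_n^2\le(2^{13}\rho^2M^2)^{-1}$, and then (7) implies (6). ∎

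**Proof of Corollary 1.** Under (8), the right side of (7) is summable in $n$ for each $t>0$. The Borel–Cantelli lemma gives $R(\widehat\varphi_n)\to0$ almost surely. The integral in the corollary is at most $(2L)^{q-2}R(\widehat\varphi_n)$ if $q\ge2$, and at most $R(\widehat\varphi_n)^{q/2}$ if $q<2$. ∎

**Proof of Corollary 2.** The excess conditional misclassification probability equals $\int|2m-1|\,I\{C_n\ne C_B\}\,d\mu$. Where the two rules disagree, $|2m(\mathbf x)-1|\le2|\widehat m(\mathbf x;\widehat\varphi_n)-m(\mathbf x)|$. Now apply Corollary 1 with $q=1$. ∎

## References

Devroye, L., Györfi, L., Lugosi, G., 1996. *A Probabilistic Theory of Pattern Recognition.* Springer, New York.

Devroye, L., Krzyżak, A., 1989. An equivalence theorem for $L_1$ convergence of the kernel regression estimate. *J. Statist. Plann. Inference* 23, 71–82.

Györfi, L., Kohler, M., Krzyżak, A., Walk, H., 2002. *A Distribution-Free Theory of Nonparametric Regression.* Springer, New York.

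Kim, J.K., Yu, C.L., 2011. A semiparametric estimation of mean functionals with nonignorable missing data. *J. Amer. Statist. Assoc.* 106, 157–165.

McDiarmid, C., 1989. On the method of bounded differences. In: *Surveys in Combinatorics, 1989.* Cambridge University Press, pp. 148–188.

Mojirsheibani, M., 2025. Nonparametric functional data classification and bandwidth selection in the presence of MNAR class variables. arXiv:2509.08978.

Mojirsheibani, M., Khudaverdyan, A., 2024. A kernel-type regression estimator for NMAR response variables with applications to classification. *Statist. Probab. Lett.* 215, 110246.

Mojirsheibani, M., Pouliot, W., Shakhbandaryan, A., 2022. On regression and classification with possibly missing response variables in the data. arXiv:2212.02867.

Robins, J.M., Rotnitzky, A., Zhao, L.P., 1994. Estimation of regression coefficients when some regressors are not always observed. *J. Amer. Statist. Assoc.* 89, 846–866.
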